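# The Cost of Not Seeing the Query in Private Data Analysis

Claude

*Autonomous unpublished manuscript*

Dwork, McSherry, Nissim and Smith showed that a curator who is told a query can answer it with noise proportional to its sensitivity, while a curator who must publish first cannot. For $n$ rows of $d$ bits, their separation theorem bounds by $O(n^{4/3}\varepsilon^{2/3}2^{-d/3})$ the advantage with which an $\varepsilon$-differentially private release reveals whether a typical parity count is $0$ or $n$.

We determine this advantage up to a constant factor. It is $\min\{1,\ \varepsilon\sqrt{n/2^d}+\varepsilon n/2^d\}$, so for constant $\varepsilon$ the separation lasts until about $2^d$ rows, rather than $2^{d/4}$.

We then find the optimal non-interactive error for *every* class of per-row functions, up to universal constants, under both pure and approximate privacy. Under pure privacy we also find the exact leading constant as $n$ grows.

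Finally, we show that unlimited interaction gains at most a constant factor if the query itself must stay private. This determines the error of two-party differential privacy for all sums.

## 1 Introduction

A curator holds a database $\mathbf x=(x_1,\dots,x_n)$, and an analyst wants the value of a sum $\sum_i v(i,x_i)$. Dwork, McSherry, Nissim and Smith (2006; 2017), henceforth DMNS, proved two contrasting theorems about this task. If the curator sees a predicate $v$ before responding, Laplace noise of magnitude $1/\varepsilon$ suffices. If the curator responds first, then for most predicates in a certain family even the answers $0$ and $n$ cannot be told apart, as long as $n\ll 2^{d/4}/\sqrt\varepsilon$.

The first bound is tight for a single count. We give the tight form of the second, their Theorem 4.1. We also identify the quantity to which noise must be calibrated when the query is unknown.

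The proof in DMNS is a hybrid argument, in which the contributions of the $n$ rows add up. We split the analyst's error into $n$ *orthogonal* pieces, each of which is the error of a private protocol on a single row. This reduction is asymptotically lossless.

### 1.1 Contributions

**The Optimal Noise for Every Class (Section 3).** Suppose the analyst may apply to each row any column of a matrix $A$. Let $S(A)$ be the sensitivity and $\gamma_2$ the factorization norm. For $\varepsilon\le1$ and $\delta\le1/8$, the optimal root mean squared error of a non-interactive $(\varepsilon,\delta)$-private mechanism is, up to universal constants,

$$S(A)\min\Big\{n,\frac1{\varepsilon+\delta}\Big\}+\inf_{A=C+B+E}\Big(\frac{\sqrt n}{\varepsilon}\gamma_2(B)+\min\Big\{n,\sqrt{\frac n\delta}\Big\}\|E\|_\infty\Big).$$

Here $C$ ranges over matrices of the form $f(x)+g(y)$. The first term is the noise needed when the query is known. The second is the cost of not knowing it.

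**Exact Constants (Section 3.2).** For fixed $A$ and $\varepsilon$, and $\delta=0$, the optimal mean squared error divided by $n$ converges to the optimal variance for one row. In particular, randomized response is asymptotically optimal for signed counts of bits among all non-interactive mechanisms, including those run by a trusted curator.

**The Sharp Separation (Section 4).** We prove matching upper and lower bounds for the distributions considered by DMNS. The separation extends to all $\delta=o(1/n)$, and to interactive mechanisms that keep the query private. For general queries of sensitivity one it holds with one-bit rows, however large the database is.

### 1.2 Related Work

**Releasing Many Queries.** Reconstruction, packing and fingerprinting arguments (Dinur and Nissim, 2003; Hardt and Talwar, 2010; Bun et al., 2014; Lyu and Talwar, 2024) limit mechanisms that are accurate on all queries at once, or on average over queries. The guarantee here lies between these two: each fixed query must be answered well on each fixed database. For that guarantee, Wang et al. (2015) found the order $\sqrt n$ when the domain is fixed. Factorization lower bounds for a trusted curator are known when $n$ is large relative to the workload (Edmonds et al., 2020) or the mechanism is unbiased (Nikolov and Tang, 2024). We need neither assumption.

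**Local Mechanisms.** Much more is known when each row is randomized separately (Kasiviswanathan et al., 2008; Duchi et al., 2018; Ye and Barg, 2018). The result closest to our formula is that of Edmonds et al. (2020). They characterize non-interactive local query release by an approximate $\gamma_2$ norm, up to logarithmic factors. Our lower bounds allow arbitrary joint processing of the rows.

**Two-Party Privacy.** McGregor et al. (2010) showed that two parties who both require privacy must incur error $\tilde\Omega(\sqrt n)$ for an inner product. Haitner et al. (2022) removed the logarithmic loss. For mean squared error we obtain the dependence on $\varepsilon$ and $\delta$, the exact constant when $\delta=0$, and the answer for every other sum. McGregor et al. also gave a function of sensitivity one that requires error $\Omega(n)$ when $\delta=0$. The information bound behind that result fails for $\delta>0$ (De, 2012). Corollary 4.2 covers that case.

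### 1.3 Discussion

Our results leave the Laplace mechanism for a disclosed query unchanged. They show that its accuracy depends on the disclosure: without it, the error grows at least like $\sqrt n$ unless all columns of $A$ agree up to additive constants.

The constant-factor results assume $\varepsilon\le1$. The exact constants hold for every $\varepsilon$, but only as $n\to\infty$ with the class fixed.

## 2 Definitions

Let $D$ and $Q$ be finite sets and let $A\in\mathbb R^{D\times Q}$. A database is a vector $\mathbf x\in D^n$, a query is a vector $\mathbf y\in Q^n$, and the true answer is

$$\mathrm{SUM}_{\mathbf y}(\mathbf x)=\sum_{i=1}^nA(x_i,y_i).$$

The largest sensitivity of such a query is $S(A)=\max_{x,x',y}|A(x,y)-A(x',y)|$.

The *counting queries* of DMNS arise when $D=\{0,1\}^d$ and the columns of $A$ are all predicates on $D$. Their *parity queries* have $A(x,r)=r\odot x$, the inner product modulo 2. For these classes we write $N=2^d$.

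A mechanism is a protocol between a curator holding $\mathbf x$ and an analyst holding $\mathbf y$. Its transcript $\Pi$ includes any public coins.

**Definition 2.1.** *A mechanism is* $(\varepsilon,\delta)$-blind *if, for every event $T$ and all inputs $(\mathbf x,\mathbf y)$, $(\mathbf x',\mathbf y')$ that differ in one of their $2n$ entries,*

$$\Pr[\Pi(\mathbf x,\mathbf y)\in T]\le e^\varepsilon\Pr[\Pi(\mathbf x',\mathbf y')\in T]+\delta.$$

This is two-party differential privacy. A non-interactive $(\varepsilon,\delta)$-differentially private mechanism is the special case in which the analyst sends nothing.

At the end the analyst computes an estimate from $(\mathbf y,\Pi)$. The estimate need not be private, and randomizing it cannot lower its mean squared error. The *error* of a mechanism is its root mean squared error on the worst pair $(\mathbf x,\mathbf y)$. We write $\mathrm{err}_{\rm NI}$ and $\mathrm{err}_{\rm B}$ for the infimum of the error over non-interactive and blind mechanisms, respectively. Thus $\mathrm{err}_{\rm B}\le\mathrm{err}_{\rm NI}$.

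A *one-row protocol* is a mechanism with $n=1$. We denote its transcript by $W$.

**Definition 2.2.** *A function of the inputs and the transcript is* split *if it has the form $F(\mathbf x,\Pi)+G(\mathbf y,\Pi)$.*

For matrices, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise.

### 2.1 Fundamental Properties

Besides composition and postprocessing, we use three standard facts.

**Rectangles.** In any protocol, the probability of a transcript $\pi$ factors as $a_\pi(\mathbf x)b_\pi(\mathbf y)$. We write sums over transcripts. For real-valued messages, these are integrals of densities.

**Neighbors.** Changing one entry moves the transcript by statistical difference at most $1-e^{-\varepsilon}(1-\delta)\le\varepsilon+\delta$.

**Groups.** For changes of $\ell$ entries, Definition 2.1 holds with parameters $(\ell\varepsilon,\ \ell e^{\ell\varepsilon}\delta)$.

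## 3 Sensitivity and Factorization

A matrix is *additive* if it has the form $f(x)+g(y)$. The norm $\gamma_2(B)$ is the least $\gamma$ such that $B(x,y)=\langle u_x,u'_y\rangle$ for Euclidean vectors with $\|u_x\|\le1$ and $\|u'_y\|\le\gamma$.

**Definition 3.1.** *Let $m=\min\{n,\sqrt{n/\delta}\}$, with $m=n$ when $\delta=0$. Define*

$$K(A)=\inf\Big\{\frac{\sqrt n}\varepsilon\gamma_2(B)+m\|E\|_\infty\ :\ A=C+B+E,\ C\text{ additive}\Big\}.$$

### 3.1 Calibrating Noise According to $K(A)$

**Theorem 3.2 (Optimal Noise for an Unknown Query).** *For every $A$, $n\ge1$, $0<\varepsilon\le1$ and $0\le\delta\le1/8$, both $\mathrm{err}_{\rm NI}$ and $\mathrm{err}_{\rm B}$ are within universal constant factors of*

$$S(A)\min\{n,1/(\varepsilon+\delta)\}+K(A).$$

The lower bound is proved in Section 4.2.

*Proof of the upper bound.* Write $A(x,y)=f(x)+g(y)+B(x,y)+E(x,y)$ and $\gamma=\gamma_2(B)$. The analyst knows $\sum_i g(y_i)$. The curator makes one release for each remaining term.

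*The term $B$.* Factor $B$ as above, adding a coordinate so that every $u_x$ is a unit vector. Let $\tau=\tanh(\varepsilon/4)$. For each $i$, publish a standard Gaussian vector $\Gamma_i$ and a sign $\xi_i$ with conditional mean $\tau\,\mathrm{sign}\langle u_{x_i},\Gamma_i\rangle$. This is $(\varepsilon/2,0)$-private. The variables $\sqrt{\pi/2}\,\xi_i\langle u'_{y_i},\Gamma_i\rangle/\tau$ are independent, with means $B(x_i,y_i)$ and variances at most $\pi\gamma^2/(2\tau^2)$. Their sum has error $O(\sqrt n\gamma/\varepsilon)$.

*The term $E$.* If $\delta\le1/n$, estimate this term by zero. Otherwise publish each pair $(i,x_i)$ independently with probability $\delta/2$, which is $(0,\delta/2)$-private, and multiply the observed sum by $2/\delta$. In both cases the error is $O(m\|E\|_\infty)$.

*The term $f$.* The sum $\sum_if(x_i)$ has sensitivity at most $S(A)+2\gamma+2\|E\|_\infty$. If $n\le1/(\varepsilon+\delta)$, estimate it by its value on a fixed database. Otherwise use the Laplace mechanism with privacy parameter $(\varepsilon+\delta)/2$. This is $(\varepsilon/2,\delta/2)$-private because $1-e^{-\delta/2}\le\delta/2$. The error is at most a constant times the sensitivity times $\min\{n,1/(\varepsilon+\delta)\}$.

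This last minimum is at most $m$ and at most $\sqrt n/\varepsilon$. Adding the three errors gives the bound. □

*Example 1 (Counting and parity queries).* For $d\ge2$, both classes have optimal error

$$\Theta\big(\min\{n,\ \sqrt{n/\delta},\ \sqrt{n2^d}/\varepsilon\}\big).$$

For the upper bound take $E=A$, or take $B=A$ and use $\gamma_2(A)\le\sqrt N$. For the lower bound, use the matrix $U$ from the proof of Theorem 4.1, extended by zeros. It annihilates additive matrices and has $\langle U,A\rangle=1$ and $\|U\|_1=2$. Applying its bound (2) coordinatewise, followed by Cauchy–Schwarz, gives $\langle U,B\rangle\le3\gamma_2(B)/\sqrt N$. Hence every decomposition satisfies $1\le3\gamma_2(B)/\sqrt N+2\|E\|_\infty$. ♢

### 3.2 The Leading Constant

Fix $A$ and $\varepsilon>0$, and let $\delta=0$. Consider a one-row protocol and a split function $h$ that is *unbiased*, meaning $\mathbb E[h\mid x,y]=A(x,y)$ for all $x,y$. Let $V_{\rm B}$ be the infimum of $\max_{x,y}\mathrm{Var}[h\mid x,y]$ over all such pairs with an $(\varepsilon,0)$-blind protocol. Define $V_{\rm NI}$ in the same way with non-interactive protocols.

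Randomized response on $D$ has an invertible transition matrix. So every matrix has an unbiased estimator, and both infima are finite.

**Theorem 3.3 (Exact Asymptotic Error).** *As $n\to\infty$, we have $\mathrm{err}_{\rm NI}^2/n\to V_{\rm NI}$ and $\mathrm{err}_{\rm B}^2/n\to V_{\rm B}$.*

Again the lower bound is in Section 4.2.

*Proof of the upper bound.* Let $V$ be the relevant infimum and let $0<\eta<1$. Take a protocol and an unbiased $h=F+G$ with variance at most $V+\eta$. Run the protocol independently on each row, with one change. The curator secretly uses an input $\tilde x_i$ that equals $x_i$ with probability $1-\eta$ and is uniform otherwise.

Let $\bar a_w$ be the average of the curator's factor $a_w$ over $D$. The change replaces $a_w(x)$ by $(1-\eta)a_w(x)+\eta\bar a_w$. Since $\bar a_w\ge e^{-\varepsilon}\max a_w$, the curator's likelihood ratios are now at most $e^{\varepsilon'}:=e^\varepsilon-\eta(1-e^{-\varepsilon})$.

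Let $\Lambda$ be the largest oscillation of the functions $F(\cdot,W_i)$, which is public. The curator also releases

$$\sum_iF(\tilde x_i,W_i)+\mathrm{Lap}\big(\Lambda/(\varepsilon-\varepsilon')\big).$$

Given the transcripts, the $\tilde x_i$ are independent, and the law of each depends only on $(x_i,W_i)$. This release therefore costs the curator $\varepsilon-\varepsilon'$ and the analyst nothing.

Let $\bar A(y)$ be the average of column $y$. The analyst adds $\sum_i(G(y_i,W_i)-\eta\bar A(y_i))$ and divides by $1-\eta$. The result is unbiased, with variance at most

$$\frac{n(V+\eta+\eta S(A)^2)+2\,\mathbb E\Lambda^2/(\varepsilon-\varepsilon')^2}{(1-\eta)^2}.$$

The finitely many laws of $W$ are within a factor $e^{2\varepsilon}$ of each other. So the oscillation $O$ of $F(\cdot,W)$ has a finite second moment under each of them. For every $t$ we have $\mathbb E\Lambda^2\le t+n\max\mathbb E[O^2\mathbf 1_{O^2>t}]$, with the maximum over these laws. Hence $\mathbb E\Lambda^2=o(n)$. Let $n\to\infty$ and then $\eta\to0$. □

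Suppose each column $y$ has a negated column $\bar y$. Then $(h(x,y,W)-h(x,\bar y,W))/2$ does not depend on $x$. In the non-interactive case it is unbiased and has no larger worst-case variance. For such classes, a local mechanism is therefore asymptotically optimal among all non-interactive ones.

*Example 2 (Signed parities).* Let $A(x,(r,\sigma))=\sigma(-1)^{r\odot x}$, with $r\ne0$ and $\sigma=\pm1$. Then

$$V_{\rm NI}=\frac{N-1}\chi-1,\qquad\chi=\max_{1\le j<N}\frac{j(N-j)(e^\varepsilon-1)^2}{(N+j(e^\varepsilon-1))^2}.$$

To see this, consider densities relative to the uniform distribution whose values are within a factor $e^\varepsilon$ of each other. The extreme ones take two values, so $\chi$ is the largest variance of such a density.

Take independent uniform inputs, and let $p_W$ be the posterior density of $x$. By the preceding remark we may assume $h=G(y,W)$. Unbiasedness and Parseval's identity give

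$$1=\mathbb E[hA]=\mathbb E[h\,\sigma\,\hat p_W(r)]\le\sqrt{\mathbb Eh^2}\sqrt{\chi/(N-1)}.$$

The average variance is $\mathbb Eh^2-1$, which gives the lower bound.

For equality, let $p_W$ be a random permutation of an extremal density, chosen with probability proportional to $p_W(x)$. Set $h=\sigma(N-1)\hat p_W(r)/\chi$. Under a uniform permutation, distinct values of the density have covariance $-\chi/(N-1)$. It follows that $h$ is unbiased and that its second moment, averaged over $x$, is $(N-1)/\chi$. By translation symmetry the second moment does not depend on $x$.

For $d=1$ this is the randomized response of Warner (1965), and $V_{\rm NI}=1/\sinh^2(\varepsilon/2)$. ♢

*Example 3 (Two-party inner product).* For $A(x,y)=xy$ on $\{\pm1\}^2$,

$$V_{\rm B}=\frac1{\cosh^4(\varepsilon/2)-1}.$$

Put $\tau=\tanh(\varepsilon/2)$ and $\omega=1-(1-\tau^2)^2$. Independent uniform inputs stay independent given $W$, with means in $[-\tau,\tau]$. So the projection of $xy$ onto split functions has squared norm at most $\omega$. As in Example 2, an unbiased $h$ has $\mathbb Eh^2\ge1/\omega$.

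For equality, let the parties publish randomized responses $x^*,y^*$ with means $\tau x,\tau y$. Take $h=(\tau xy^*+\tau x^*y-\tau^2x^*y^*)/\omega$. It is unbiased with variance $1/\omega-1$, which is the stated value. ♢

### 3.3 Bibliographic Notes and Discussion

The ingredients of these mechanisms are known. The randomizer for $B$ is a version of that of Duchi et al. (2018), applied to a factorization as in Edmonds et al. (2020). The randomizer in Example 2 is subset selection (Ye and Barg, 2018). What we add is that no joint processing of the rows improves on such randomizers together with a single noisy sum.

## 4 The Sharp Separation of Interactive from Non-Interactive Mechanisms

Let $d\ge2$ and let $\mathbf r$ be a list of $n$ nonzero vectors in $\{0,1\}^d$. For $b\in\{0,1\}$, *Distribution $b$* is the law of the transcript when the query is $\mathbf r$ and each $x_i$ is drawn independently and uniformly subject to $r_i\odot x_i=b$. The true answer is then $bn$. These are the distributions of DMNS; a zero $r_i$ would leave Distribution 1 undefined. Let $\mathbf{SD}(\mathbf r)$ be their statistical difference.

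**Theorem 4.1 (Sharp Separation).** *Let $\varepsilon\le1$. For every $(\varepsilon,\delta)$-blind mechanism, and in particular every non-interactive $(\varepsilon,\delta)$-private one, a uniformly random $\mathbf r$ satisfies*

$$\mathbb E\,\mathbf{SD}(\mathbf r)=O\Big(\varepsilon\sqrt{n/2^d}+\varepsilon n/2^d+\sqrt{n\delta}\Big).\tag{1}$$

*If the rows are conditioned to be nonzero, the middle term can be dropped. For $\delta=0$, each of the two bounds, capped at 1, is attained up to a constant factor by a non-interactive mechanism, for every $\mathbf r$.*

By Markov's inequality, (1) also bounds $\mathbf{SD}(\mathbf r)$ for two thirds of the lists $\mathbf r$. The bound of DMNS is $O((\varepsilon n^2/2^{d/2})^{2/3})$. Each of the first two terms of (1) is at most $\varepsilon n^2/2^{d/2}$, so (1) implies it.

For $\delta=0$, constant advantage thus takes $\Theta(2^d/\varepsilon)$ rows, or $\Theta(2^d/\varepsilon^2)$ nonzero rows. We do not claim that the term $\sqrt{n\delta}$ is tight. The condition $\delta=o(1/n)$ is necessary, however: publishing each row with probability $\delta$ gives advantage $1-(1-\delta)^n$.

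### 4.1 A Separation for Databases of Every Size

Sums become answerable once the database is large enough. General queries of low sensitivity do not.

**Corollary 4.2.** *For all large $n$ there is a function $f(\mathbf x,\mathbf y)$ on $\{0,1\}^n\times\{0,1\}^n$, of sensitivity one in every bit, with the following property. Every $(1/100,\,n^{-3})$-blind mechanism for $f$ errs by at least $n/10$ with probability at least $1/2-o(1)$ on some input.*

### 4.2 Proving the Lower Bounds

In all the proofs, the pairs $(X_i,Y_i)$ are drawn independently from a distribution $\mu$ on $D\times Q$, and the mechanism is run on $(\mathbf X,\mathbf Y)$. The letter $H$ denotes a split function whose two parts have finite second moments. We use two lemmas, both proved in Section 4.3.

**Lemma 4.3 (Reduction to One Row).** *Fix $\mu$, an $(\varepsilon,\delta)$-blind mechanism and a function $\varphi:D\times Q\to\mathbb R$. There are $n$ one-row $(\varepsilon,\delta)$-blind protocols, with split functions $h_1,\dots,h_n$, such that every $H$ satisfies*

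$$\mathbb E\Big(H-\sum_i\varphi(X_i,Y_i)\Big)^2\ge\sum_i\mathbb E(h_i-\varphi)^2.$$

*On the right, each protocol is run on an input drawn from $\mu$. If the mechanism is non-interactive, so are these protocols.*

**Lemma 4.4 (Split Functions Respond Slowly).** *Let $p$ and $q$ be distributions of full support on $D$ and $Q$. Let $U$ be a matrix whose rows and columns sum to zero, and suppose that for all $f,g$,*

$$\Big|\sum_{x,y}U(x,y)f(x)g(y)\Big|\le\lambda\|f\|_{L^2(p)}\|g\|_{L^2(q)}.\tag{2}$$

*Let $\mu_\theta=\mu_0+\theta U$ be a family of distributions. At a point $\theta$ where $\mu_\theta\ge c\,p\otimes q$ with $c>0$, put $J=\sum U^2/\mu_\theta$. Then for every $\varepsilon>0$, every $(\varepsilon,\delta)$-blind mechanism and every $H$,*

$$\Big|\frac{d}{d\theta}\mathbb E_\theta H\Big|\le\sqrt{n\kappa\,\mathrm{Var}_\theta H},\qquad\kappa=\frac{8e^\varepsilon\lambda^2}{c}\big((e^\varepsilon-1)^2+\delta\big)+6e^{2\varepsilon}\delta J.$$

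*Proof of Theorem 4.1.* We begin with nonzero rows. Let $p=q$ be uniform on the nonzero vectors. Let $\mu^b$ be uniform on the pairs of nonzero vectors with $r\odot x=b$. Explicitly,

$$\mu^0(x,r)=\frac{1+(-1)^{r\odot x}}{(N-1)(N-2)},\qquad\mu^1(x,r)=\frac{1-(-1)^{r\odot x}}{(N-1)N}.$$

Both have uniform marginals, so $U=\mu^1-\mu^0$ has zero row and column sums. In checking (2) we may therefore center $f$ and $g$, which removes the constant part of $U$. The matrix $(-1)^{r\odot x}$ has operator norm at most $\sqrt N$. Since $\frac1{N-2}+\frac1N\le\frac3N$, inequality (2) holds with $\lambda=3/\sqrt N$.

For $0<\theta<1$ let $\mu_\theta=(1-\theta)\mu^0+\theta\mu^1$. We may take $c=\theta(1-\theta)$, and $J=1/(\theta(1-\theta))$. Hence

$$\kappa\le\frac{72e^\varepsilon(e^\varepsilon-1)^2/N+24e^{2\varepsilon}\delta}{\theta(1-\theta)}.$$

Apply Lemma 4.4 to the indicator of an event determined by $(\mathbf r,\Pi)$, whose variance is at most $1/4$. Integrate over $\theta$, using $\int_0^1(\theta(1-\theta))^{-1/2}d\theta=\pi$. This bounds the statistical difference between the laws of $(\mathbf r,\Pi)$ at the two endpoints. Since $\mathbf r$ is uniform at both, we obtain, for every $\varepsilon>0$,

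$$\mathbb E\,\mathbf{SD}(\mathbf r)\le14e^\varepsilon\Big((e^\varepsilon-1)\sqrt{n/N}+\sqrt{n\delta}\Big).\tag{3}$$

Now allow zero rows. They occur only in Distribution 0, where their expected number is $2n/N$. Replacing each by a fresh nonzero solution moves the transcript by statistical difference at most $2n(\varepsilon+\delta)/N$. We may assume $n\delta\le1$, so (1) follows.

*Tightness of the first term.* Let $\tau=\tanh(\varepsilon/2)$. For each row, publish independent signs $z_j(u)$, $u\in D$, where $z_j(x_j)$ has mean $\tau$ and the others have mean zero. The likelihood of $z_j$ is $2^{-N}(1+\tau z_j(x_j))$, so the release is $\varepsilon$-private. Under Distribution $b$, with or without zero rows, the statistic $T=\sum_{j,u}z_j(u)(-1)^{r_j\odot u}$ satisfies

$$\mathbb Ee^{\mathrm itT}=(\cos t)^{n(N-1)}\big(\cos t+(-1)^b\,\mathrm i\tau\sin t\big)^n.$$

Take $\omega=\min\{1,\tau\sqrt{n/N}\}$ and $t=\omega/(\tau n)\le(nN)^{-1/2}$. The modulus is at least $1-nNt^2/2\ge1/2$. The argument is $(-1)^bn\arctan(\tau\tan t)$, whose absolute value lies in $[\omega,1.1\omega]$. The two expectations of $\sin(tT)$ thus differ by at least $\sin\omega$, and $\mathbf{SD}(\mathbf r)\ge\frac12\sin\omega$.

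*Tightness of the second term.* Publish the number $M$ of zero rows plus $\mathrm{Lap}(1/\varepsilon)$. Under Distribution 1 we have $M=0$, and under Distribution 0 we have $M\sim\mathrm{Bin}(n,2/N)$. The probabilities of a positive output differ by $\frac12(1-\mathbb Ee^{-\varepsilon M})=\Omega(\min\{1,\varepsilon n/N\})$. The better of the two mechanisms attains the sum of the two terms. □

*Proof of Corollary 4.2.* Let $d=\lceil4\log_2n\rceil$. The Gilbert–Varshamov bound gives a code $\mathcal C:\{0,1\}^d\to\{0,1\}^{8d}$ of distance at least $2d$. Cut both inputs into $t=\lfloor n/8d\rfloor$ blocks of length $8d$, ignoring leftover bits. For each pair of corresponding blocks, take its Hamming distance to the set $\{(\mathcal C(x),\mathcal C(r)):r\odot x=0\}$. Let $f$ be the sum of these distances.

On encodings of $t$ samples from $\mu^0$ we have $f=0$. On encodings of samples from $\mu^1$ we have $f\ge2dt\ge n/5$.

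The induced mechanism on $t$ rows is $(\varepsilon',\ 8de^{\varepsilon'}n^{-3})$-blind, where $e^{\varepsilon'}=e^{0.08d}=O(\sqrt n)$. By (3), the analyst's views in the two cases have statistical difference $O(n^{-1/2}+n^{-1/4})$. An estimate with error below $n/10$ identifies the case, and the claim follows. □

*Proof of the lower bound in Theorem 3.2.* Fix a blind mechanism with finite error $R$.

*Step 1: the sensitivity term.* Let $j=\max\{1,\lfloor\frac12\min\{n,1/(\varepsilon+\delta)\}\rfloor\}$. Some query has answers $jS(A)$ apart on two databases that differ in $j$ rows. By Section 2.1, the two transcripts have statistical difference at most $\max\{\frac12,\,1-\frac7{8e}\}<0.7$. Hence $R^2\ge0.3\,(jS(A))^2/4$.

*Step 2: a two-by-two submatrix.* Let

$$\Delta=\max|A(x,y)-A(x',y)-A(x,y')+A(x',y')|.$$

We show that $\sqrt n\Delta=O(R)$. Assume $\Delta>0$, and let $\mu$ be uniform on four pairs attaining the maximum.

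Consider a one-row protocol and a split $h$. For each transcript $w$, the alternating sum of $h$ over the four pairs vanishes. So the four values of $(h-A)^2$ total at least $\Delta^2/4$.

On input $(x,y)$, let $P$ be the probability that $a_W(x)>2e^\varepsilon a_W(x')$. Privacy gives $P\le P/2+\delta$, so $P\le2\delta$. The same holds for the analyst's factor $b_W$. Outside these two events, a transcript's probability on each of the four inputs is at least $1/(4e^{2\varepsilon})$ times its probability on $(x,y)$. Therefore

$$\mathbb E(h-A)^2\ge\frac{\Delta^2}{16}\cdot\frac{1-4\delta}{4e^{2\varepsilon}}.$$

Lemma 4.3, with $\varphi=A$ and $H$ the analyst's estimate, gives $R^2\ge n\Delta^2/(128e^2)$.

*Step 3: a dual witness.* The functional $K$ is a seminorm, and we may assume $K(A)>0$. By the Hahn–Banach theorem there is a matrix $U$ with $\langle U,A\rangle=K(A)/m$ and $|\langle U,B\rangle|\le K(B)/m$ for all $B$. Thus $U$ has zero row and column sums, $\|U\|_1\le1$, and

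$$|\langle U,B\rangle|\le\lambda_0\gamma_2(B)\quad\text{for all }B,\qquad\lambda_0=\frac{\sqrt n}{\varepsilon m}.$$

The semidefinite dual of $\gamma_2$ (see Lee et al., 2008) says that this last property is equivalent to (2) with constant $\lambda_0$, for some distributions $p_0,q_0$.

Choose a distribution $\nu$ on $D\times Q$ with $\nu\ge|U|$. By Cauchy–Schwarz, (2) holds with constant 1 for the marginals of $\nu$. Let $p$ be the average of $p_0$, the first marginal of $\nu$, and the uniform distribution. Define $q$ likewise. Then (2) holds for $p,q$ with $\lambda=3\min\{\lambda_0,1\}$.

For $0\le\theta\le1/4$ set

$$\mu_\theta=\tfrac12p\otimes q+\tfrac12\nu+\theta U\ \ge\ \tfrac12p\otimes q+\tfrac14|U|.$$

Lemma 4.4 applies with $c=1/2$ and $J\le4$. Since $\delta\le n/m^2$, we get $\kappa=O(\varepsilon^2\lambda_0^2+\delta)=O(n/m^2)$.

*Step 4: comparing with accuracy.* Fix $x_0,y_0$, and let $C(x,y)=A(x,y_0)+A(x_0,y)-A(x_0,y_0)$. This matrix is additive, and $\|A-C\|_\infty\le\Delta$. Let $H$ be the analyst's estimate minus $\sum_iC(X_i,Y_i)$. Then $H$ is split, and it is within $R$ in $L^2$ of $\sum_i(A-C)(X_i,Y_i)$. Consequently

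$$\sqrt{\mathrm{Var}_\theta H}\le R+\sqrt n\Delta=O(R),\qquad\mathbb E_{1/4}H-\mathbb E_0H\ge\frac{nK(A)}{4m}-2R.$$

Lemma 4.4 bounds the same difference of means by $O(nR/m)$. Since $m\le n$, we conclude that $K(A)=O(R)$. □

*Proof of the lower bound in Theorem 3.3.* Work in either model, with one-row optimum $V$. We may assume $V>0$. Fix $0<V'<V$.

Let $\mathcal S$ be the set of pairs of matrices $(v,z)$ for which some one-row protocol and split $h$ satisfy

$$\mathbb E[h-A\mid x,y]=z(x,y),\qquad\mathbb E[(h-A)^2\mid x,y]\le v(x,y)$$

for all $x,y$. Choosing between protocols by a public coin shows that $\mathcal S$ is convex. It is disjoint from the line $\{(V'\mathbf 1,t\mathbf 1):t\in\mathbb R\}$, since a constant bias could be subtracted.

Separating these two convex sets gives a nonzero pair $(\mu,U)$ with $\langle U,\mathbf 1\rangle=0$ and

$$\langle\mu,v\rangle-2\langle U,z\rangle\ge V'\langle\mu,\mathbf 1\rangle\quad\text{on }\mathcal S.\tag{4}$$

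We have $\mu\ge0$ because $v$ may be increased freely. Also $\mu\ne0$: every $z$ occurs in $\mathcal S$, so $\mu=0$ would force $U=0$. Rescale so that $\mu$ is a distribution.

Fix $0<\eta<1$, let $u$ be uniform on $D\times Q$, and put $\mu_\theta=(1-\eta)(\mu+\theta U)+\eta u$. Choose $\theta_0>0$, independent of $n$, such that $\mu_\theta\ge(1-\eta)\mu+\eta u/2$ on $[0,\theta_0]$. Let $s=(1-\eta)U/\mu_\theta$, which has mean zero under $\mu_\theta$.

Take any one-row protocol and square-integrable split $h$, with biases $z$ and mean squared errors $v$. By (4),

$$\mathbb E_\theta(h-A-s)^2=\langle\mu_\theta,v\rangle-2(1-\eta)\langle U,z\rangle+\mathbb E_\theta s^2\ge(1-\eta)V'+\mathbb E_\theta s^2.$$

Now take an $n$-row mechanism with error $R$. Let $Z$ be its estimate minus the true answer, and let $L=\sum_is(X_i,Y_i)$. Lemma 4.3 with $\varphi=A+s$ gives

$$\mathbb E_\theta(Z-L)^2\ge n(1-\eta)V'+\mathbb E_\theta L^2.$$

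Differentiating the product measure shows that $\mathbb E_\theta[ZL]=\frac d{d\theta}\mathbb E_\theta Z$. Hence

$$R^2-2\frac d{d\theta}\mathbb E_\theta Z\ge n(1-\eta)V'.$$

Since $|\mathbb E_\theta Z|\le R$, the derivative has absolute value at most $2R/\theta_0$ somewhere in $[0,\theta_0]$. So $R^2+4R/\theta_0\ge n(1-\eta)V'$. Let $n\to\infty$, and then let $\eta\to0$ and $V'\to V$. □

### 4.3 Proving that the Rows Contribute Orthogonally

*Proof of Lemma 4.3.* Let $W_i=(X_{<i},Y_{>i},\Pi)$. This is the transcript of the following one-row protocol on input $(X_i,Y_i)$. The variables $X_{<i}$ and $Y_{>i}$ are sampled publicly. The curator privately samples $X_{>i}$ given $Y_{>i}$, and the analyst privately samples $Y_{<i}$ given $X_{<i}$. They then run the mechanism.

All the sampled entries are independent of the input, so this protocol is $(\varepsilon,\delta)$-blind. It is non-interactive if the mechanism is.

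Fix a value of $W_i$. By the rectangle property, the conditional law of the remaining entries is proportional to

$$\mu(x_i,y_i)\cdot\Big[a_\Pi(\mathbf x)\prod_{j>i}\mu(x_j,y_j)\Big]\cdot\Big[b_\Pi(\mathbf y)\prod_{j<i}\mu(x_j,y_j)\Big].$$

Among the remaining entries, the first bracket involves only $(x_i,x_{>i})$ and the second only $(y_i,y_{<i})$. So, given $W_i$, we have a Markov chain

$$X_{>i}\ \text{–}\ X_i\ \text{–}\ Y_i\ \text{–}\ Y_{<i}.\tag{5}$$

For each value of $W_i$, project $\varphi$ orthogonally onto the functions $f(x)+g(y)$, under the conditional law of $(X_i,Y_i)$. This defines a split function $h_i$. The residual $t_i=\varphi(X_i,Y_i)-h_i$ satisfies $\mathbb E[t_i\mid W_i,Y_i]=\mathbb E[t_i\mid W_i,X_i]=0$. By (5), these identities strengthen to

$$\mathbb E[t_i\mid X_{<i},\mathbf Y,\Pi]=0,\qquad\mathbb E[t_i\mid\mathbf X,Y_{>i},\Pi]=0.$$

The first makes $t_i$ orthogonal to every function of $(\mathbf Y,\Pi)$, and to $t_j$ and $\varphi(X_j,Y_j)$ for $j<i$. The second makes it orthogonal to every function of $(\mathbf X,\Pi)$, and to $\varphi(X_j,Y_j)$ for $j>i$. Thus the $t_i$ are pairwise orthogonal, and

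$$\mathbb E\Big[t_i\Big(\sum_j\varphi(X_j,Y_j)-H\Big)\Big]=\mathbb E[t_i\,\varphi(X_i,Y_i)]=\mathbb Et_i^2.$$

Bessel's inequality completes the proof. □

*Proof of Lemma 4.4.* Write $\mu=\mu_\theta$, $s=U/\mu$ and $L=\sum_is(X_i,Y_i)$. Then $\mathbb EL=0$, $\mathbb EL^2=nJ$ and $\frac d{d\theta}\mathbb E_\theta H=\mathbb E[HL]$.

**Claim 4.5.** *For every one-row $(\varepsilon,\delta)$-blind protocol and square-integrable split $h$, we have $\mathbb E[2hs-h^2]\le\kappa$.*

*Proof.* Write $\Pr[W=w\mid x,y]=\rho(w)\alpha_w(x)\beta_w(y)$, scaled so that $\mathbb E_p\alpha_w=\mathbb E_q\beta_w=1$. Then $\rho$ is the law of $W$ under $p\otimes q$. Dropping the subscript $w$, the quantity to bound is

$$\mathbb E_\rho\sum_{x,y}\mu\,\alpha\beta\,(2hs-h^2).\tag{6}$$

Privacy says that $\mathbb E_\rho[\beta(y)(\alpha(x)-e^\varepsilon\alpha(x'))_+]\le\delta$ for all $x,x',y$. Average over $x'$ or $x$ according to $p$, and apply Jensen's inequality. For all $x,y$ this gives

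$$\mathbb E_\rho[\beta(y)(\alpha(x)-e^\varepsilon)_+]\le\delta,\qquad\mathbb E_\rho[\beta(y)(1-e^\varepsilon\alpha(x))_+]\le\delta.\tag{7}$$

Averaging over $y\sim q$ removes the factor $\beta(y)$. The same statements hold with the two parties exchanged.

Let $\alpha'=\min\{\alpha,e^\varepsilon\}$ and $\beta'=\min\{\beta,e^\varepsilon\}$. By (7), $\mathbb E_\rho[\alpha\beta-\alpha'\beta']\le2\delta$ at every $(x,y)$. Since $2hs-h^2\le s^2$, replacing $\alpha\beta$ by $\alpha'\beta'$ lowers (6) by at most $2\delta J$.

Call $w$ *bad* if $\mathbb E_p\alpha'<1/2$ or $\mathbb E_q\beta'<1/2$. We have $1-\mathbb E_p\alpha'=\mathbb E_p(\alpha-e^\varepsilon)_+$, and similarly for $\beta'$. So (7) and Markov's inequality show that the bad transcripts have $\rho$-probability at most $4\delta$. After the replacement, they contribute at most $4\delta e^{2\varepsilon}J$.

Fix any other $w$. Write $h=f(x)+g(y)$, shifting a constant so that $\mathbb E_p[\alpha'f]=0$. Put $k_1^2=\mathbb E_p[\alpha'f^2]$ and $k_2^2=\mathbb E_q[\beta'g^2]$. From $\mu\ge c\,p\otimes q$ we get

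$$\sum\mu\,\alpha'\beta'h^2\ge\frac c2(k_1^2+k_2^2).$$

The rows and columns of $U=\mu s$ sum to zero, so (2) gives

$$\begin{aligned}\sum U\alpha'\beta'h&=\sum U\cdot(\alpha'f)(\beta'-1)+\sum U\cdot(\alpha'-1)(\beta'g)\\&\le\lambda e^{\varepsilon/2}\big(k_1\|\beta'-1\|_{L^2(q)}+k_2\|\alpha'-1\|_{L^2(p)}\big).\end{aligned}$$

Maximizing over $k_1$ and $k_2$,

$$\sum\mu\,\alpha'\beta'(2hs-h^2)\le\frac{2\lambda^2e^\varepsilon}c\big(\|\alpha'-1\|_{L^2(p)}^2+\|\beta'-1\|_{L^2(q)}^2\big).$$

Pointwise, $(\alpha'-1)^2\le2(e^\varepsilon-1)^2+2(1-e^\varepsilon\alpha)_+$. By (7), each of the two squared norms therefore has $\rho$-mean at most $2(e^\varepsilon-1)^2+2\delta$. Adding the three contributions proves the claim. □

Now apply Lemma 4.3 with $\varphi=s$:

$$2\,\mathbb E[HL]-\mathbb EH^2=nJ-\mathbb E(H-L)^2\le\sum_i\mathbb E[2h_is-h_i^2]\le n\kappa.$$

The same inequality holds for $t(H-\mathbb EH)$, for every real $t$. Optimizing over $t$ gives $(\mathbb E[HL])^2\le n\kappa\,\mathrm{Var}\,H$. □

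### 4.4 Bibliographic Notes and Discussion

Conditioning on $(X_{<i},Y_{>i})$ is the embedding used for direct sums in information complexity (Barak et al., 2010; Braverman and Rao, 2011). Hadar et al. (2019) use a related tensorization to bound the communication needed to estimate a correlation. Lemma 4.3 is a least-squares counterpart of those arguments.

Taking a hard distribution from the dual of an approximate $\gamma_2$ norm follows Linial and Shraibman (2009) and, in privacy, Edmonds et al. (2020). Controlling a biased estimator through the derivative of its bias goes back to Hodges and Lehmann (1951).

McGregor et al. (2010) observed that independent inputs remain unpredictable, entry by entry, given a private transcript. For non-interactive mechanisms, this relates Theorem 4.1 to the hashing of block sources. Chung and Vadhan (2008) obtained the optimal dependence on the number of blocks in that problem, also by avoiding a hybrid argument. Their work is the nearest precedent we know for the factor $\sqrt n$ in (1).
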